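# Hidden phases and computationally hard external fields for the high-temperature Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated annealing samples the zero-field Sherrington–Kirkpatrick (SK) model in polynomial time at every inverse temperature $\beta<1$. Its analysis approximates the posterior mean at the external fields produced by stochastic localization, outside a rare exceptional set. We ask whether the exceptional fields can be recognized, and whether the posterior mean can be computed at them.

For every fixed $\beta<1$ close to $1$ and a typical interaction matrix, we construct an efficiently samplable counterfeit of the localization field. No polynomial of degree $cn$ distinguishes it from the true field, even with coefficients depending arbitrarily on the matrix, yet its log-partition function is larger by $\Omega(n)$. Under a hardness assumption for Gaussian single-index models with linearly many samples, we show that sampling, approximate counting and mean estimation are hard at these temperatures for worst-case fields with entries $O((1-\beta)^{3/2})$. The same tasks are hard under the randomized exponential time hypothesis at $\beta=1-1/\mathrm{polylog}(n)$, and NP-hard at $\beta=1-n^{-c}$.

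The key ingredient is a formula for the free energy in a weak field built from the top eigenvectors of the interaction matrix. Near criticality, the response to such a field contains the maximum of a cubic form over the sphere.

## 1. Introduction

Many sampling algorithms reach a distribution through its exponential tilts. For a random spin system, the tilts that an algorithm visits may be much simpler than the worst ones. We show that this happens in the high-temperature phase of the SK model.

Let $A$ be an $n\times n$ GOE matrix, with entry variance $1/n$ off the diagonal and $2/n$ on it. For an inverse temperature $\beta$ and a field $y\in\mathbb R^n$, define
$$
\mu_{A,y}(\sigma)=\frac{1}{Z_A(y)}\exp\Big(\frac\beta2\langle\sigma,A\sigma\rangle+\langle y,\sigma\rangle\Big),\qquad \sigma\in\{\pm1\}^n .
$$
The diagonal of $A$ does not affect this distribution. We write $m(A,y)$ for its mean, $|\cdot|$ for the Euclidean norm, and
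$$
F_A(y)=\frac1n\log Z_A(y),\qquad f_\beta=\log2+\frac{\beta^2}4,\qquad \tau=1-\beta .
$$

Stochastic localization draws $X\sim\mu_{A,0}$ and an independent Brownian motion $B$, and observes $Y_t=tX+B_t$. The posterior mean of $X$ is then $m(A,Y_t)$. Hou, Liu and Yu [HLY26] prove that simulated annealing samples $\mu_{A,0}$ for all $\beta<1$ by showing that $m(A,\cdot)$ is Lipschitz up to a cost. The cost measures the distance from $m(A,y)$ to a stationary point of the Thouless–Anderson–Palmer (TAP) free energy, located by approximate message passing. They use the Bayesian structure of $Y_t$ to show that this cost is rarely large. This leads to the following question.

> *For a typical $A$ and $\beta<1$, can $m(A,y)$ be computed at every field $y$, or at least at every field that looks like $Y_t$?*

For $\beta<1/2$ the answer is yes [Wan26]. One might expect the same throughout $\beta<1$, since a field independent of $A$ leaves the model replica symmetric. We show that a weak field can instead move the Gibbs measure into a hidden phase.

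### 1.1 Our results

Our first result is unconditional.

**Theorem 1.1 (Counterfeit observations).** *There is an absolute constant $K$ with the following property. Fix $\beta<1$ and $t$ with $K\tau^3\le t\le\tau/K$. There are $c>0$ and a random field $\widetilde Y$ such that, with probability $1-o(1)$ over $A$, the following hold conditionally on $A$.*

*(i) Every polynomial $f:\mathbb R^n\to\mathbb R$ of degree at most $cn$ satisfies*
$$
|\mathbb Ef(\widetilde Y)-\mathbb Ef(Y_t)|\le n^{-1/8}\operatorname{Var}(f(Y_t))^{1/2}.
$$

*(ii) With probability $1-o(1)$, we have $F_A(Y_t)\le f_\beta+0.51\,t$ and $F_A(\widetilde Y)\ge f_\beta+0.62\,t$.*

*(iii) No polynomial map $\widehat m:\mathbb R^n\to\mathbb R^n$ of degree at most $cn$ satisfies*
$$
\big(\mathbb E|\widehat m(Y)-m(A,Y)|^4\big)^{1/4}\le \sqrt{tn}/10
$$
*for both $Y=Y_t$ and $Y=\widetilde Y$.*

*Given $A$, the field $\widetilde Y$ can be sampled in polynomial time with total-variation error $o(1)$.*

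The range of $t$ is nonempty for all $\beta\in[1-1/K,1)$. The coefficients of $f$ and $\widehat m$ may be arbitrary functions of $A$.

To treat general algorithms, we say that a randomized algorithm has *accuracy $\alpha$* at $(A,y)$ if, with probability at least $2/3$, it returns the output required by its task:

- *Counting:* a number within $\alpha^2$ of $F_A(y)$.
- *Mean estimation:* a vector within $\alpha\sqrt n$ of $m(A,y)$.
- *Sampling:* a vector within $\alpha\sqrt n$ of $\sigma\sim\mu_{A,y}$, under some coupling.

The last case includes samplers with total-variation error $1/3$. An algorithm for any one of these tasks *solves* $\mathsf{SK}(\beta,h,\alpha)$ if, with probability $1-o(1)$ over $A$, it has accuracy $\alpha$ at every $y$ with $\|y\|_\infty\le h$.

Throughout, $g\sim N(0,1)$. A *cubic link* is an odd measurable function $\psi:\mathbb R\to[-1,1]$ with $\mathbb E[g\psi(g)]=0$ and $\mathbb E[g^3\psi(g)]\ne0$.

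**Assumption 1.2.** *There is a cubic link $\psi$ such that the following holds for every fixed $\delta>0$. Let $k=\lfloor\delta n\rfloor$, let $v_1,\dots,v_n\sim N(0,I_k)$ be independent, and let $u$ be a hidden uniform unit vector. Given the pairs $(v_i,s_i)$, no polynomial-time test decides with error $o(1)$ whether the labels $s_i\in\{\pm1\}$ are independent fair signs or are conditionally independent with means $\psi(\langle u,v_i\rangle)$.*

This is a single-index model of generative exponent three. Statistical-query and low-degree lower bounds predict that order $k^{3/2}$ samples are needed [DPLB24]. We assume only that $O(k)$ samples do not suffice.

**Theorem 1.3 (Hardness at fixed high temperature).** *Under Assumption 1.2, there is a constant $K$ such that, for all fixed $\beta\le1$ and $h>0$ with $K\tau^{3/2}\le h\le1/K$, no polynomial-time algorithm solves $\mathsf{SK}(\beta,h,h/K)$. This holds even if only fields in $\{\pm h\}^n$ are allowed.*

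When $\beta$ tends to $1$, worst-case assumptions suffice.

**Theorem 1.4 (Worst-case hardness).** *Let $\beta_n\in[1-\delta_n,1]$ be efficiently computable, and suppose that a polynomial-time algorithm solves $\mathsf{SK}(\beta_n,\sqrt{\delta_n},\delta_n)$.*

*(i) If $\delta_n=n^{-c}$ for some $0<c\le1/8$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*(ii) If $\delta_n=(\log n)^{-21}$, then the randomized exponential time hypothesis (ETH) is false.*

All three theorems follow from a free-energy formula for the following class of fields.

**Definition 1.5 (Spectral fields).** Let $G$ be an $n\times n$ matrix of independent standard Gaussians, and let $U$ be the Gram–Schmidt orthonormalization of its columns. Let $\Lambda$ be the diagonal matrix of decreasing eigenvalues of an independent GOE matrix. Then $A=U\Lambda U^\top$ is GOE. Let $V$ consist of the first $k$ columns of $G$, and call its rows $v_1,\dots,v_n$.

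A *profile of size $h$* is a random pair $(v,\xi)\in\mathbb R^k\times\mathbb R$ with
$$
v\sim N(0,I_k),\qquad \mathbb E[\xi v]=0,\qquad \|\xi\|_{L^4}\le h .
$$
Its *spectral field* $y$ is obtained, given $(A,V)$, by drawing each $y_i$ independently from the law of $\xi$ given $v=v_i$. Its *cubic coefficient* is
$$
a=\max_{|u|=1}\mathbb E[\xi\langle u,v\rangle^3]\in[0,4h].
$$

**Theorem 1.6 (Response formula).** *There are absolute constants $c,C>0$ such that the following holds for $0\le\beta\le1$, $1\le k\le cn$, and every profile of size $h\le c$. With probability at least $1-Cn^{-1/2}$,*
$$
\Big|F_A(y)-f_\beta-\tfrac12\mathbb E\xi^2-\Psi(a,\tau)\Big|\le C\big(h^{8/3}+\tau^4+(k/n)^{1/4}\big),
$$
*where*
$$
\Psi(a,\tau)=\max_{r\ge0}\Big\{\frac a3r^{3/2}-\frac{(r+\tau)^3-\tau^3}{6}\Big\}.
$$

The function $\Psi$ vanishes until $a$ reaches about $3.33\,\tau^{3/2}$, where its maximizer jumps. At criticality, $\Psi(a,0)=a^2/6$, which can be of the same order as the ordinary response $\frac12\mathbb E\xi^2$.

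We do not optimize $K$, and we do not locate the threshold at which worst-case fields become hard. At fixed $\beta<1$, hardness against all polynomial-time algorithms remains conditional on Assumption 1.2.

### 1.2 Related work

#### 1.2.1 Sampling without a field

Algorithmic stochastic localization samples $\mu_{A,0}$ for $\beta<1$ in Wasserstein distance [EMS22, Cel24], and in total variation after a rejection step [LSS26]. Simulated annealing attains inverse-polynomial error [HLY26, DHMR26]. Preprints of OpenAI report a spectral gap for $\beta<1$ and polynomial mixing at $\beta=1$ [Ope26a, Ope26b].

#### 1.2.2 Bounds uniform in the field

Glauber dynamics mixes rapidly for all fields when $\beta<1/4$ [EKZ22], and more generally when $\beta<1/2$ [Wan26]. Theorem 1.3 says that no algorithm extends this guarantee to all $\beta<1$, unless Assumption 1.2 fails. The TAP Hessian is known to have unstable outliers at special magnetizations [GSS23], which does not by itself imply computational hardness.

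#### 1.2.3 Hardness

Stable sampling algorithms fail for $\beta>1$ [EMS22], and exact evaluation of the partition function is hard on average [GK21]. Approximation is hard for suitably designed interaction matrices of spectral width greater than one [Kun24, GKK24]. There are also cryptographic priors that are easy to sample and have hard posteriors [GJP+24].

The closest idea to ours is the quiet planting of Bandeira, Kunisky and Wein [BKW20], also used in [Kun24]. It hides a vector in the top eigenspace and makes the matrix atypical. Our matrix is exactly GOE, and the planting lies entirely in its correlation with the field. To our knowledge, these are the first hardness results for approximate inference with GOE couplings at $\beta\le1$.

| Work | Range | Fields | Conclusion |
|---|---|---|---|
| [Wan26] | $\beta<1/2$ | all | rapid mixing |
| [HLY26, DHMR26, LSS26, Ope26a] | $\beta<1$ | zero | polynomial-time sampling |
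| [EMS22] | $\beta>1$ | zero | stable algorithms fail |
| Theorem 1.1 | fixed $\beta<1$ near $1$ | counterfeit $Y_t$ | degree-$cn$ polynomials fail |
| Theorem 1.3 | fixed $\beta\le1$ near $1$ | worst case in $\{\pm h\}^n$ | hard under Assumption 1.2 |
| Theorem 1.4 | $1-\delta_n\le\beta\le1$ | worst case, vanishing | NP-hard or ETH-hard |

### 1.3 AI disclosure

This paper was written by an AI system and has not been refereed.

## 2. Technical overview

This section is informal.

### 2.1 Magnetizing along the top eigenspace is cheap

Let $\Pi$ project onto the top $k$ eigenvectors of $A$, and let $P=I-\Pi$. For small $k/n$, the matrix $A$ is close to $2\Pi+PWP$, where $W$ is a GOE matrix independent of $(V,y)$.

Consider configurations with $|\Pi\sigma|^2=rn$. After averaging over $W$, their log-weight per spin exceeds that at $r=0$ by
$$
\mathcal E(r)=\beta r+\frac{\beta^2}4\big((1-r)^2-1\big)=\frac{1-\tau^2}{2}\,r+\frac{(1-\tau)^2}{4}\,r^2. \tag{1}
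$$
Their entropy deficit is $r/2+r^2/4+r^3/6+O(r^4)$. At $\beta=1$ the first two orders cancel, leaving a cost of only $r^3/6$. Expansions of this kind about the top eigenvector go back to [TAP77].

Configurations magnetized along $Vu$ have local means close to $\tanh(\sqrt r\langle u,v_i\rangle)$. A spectral field is orthogonal to the linear term of this function, but gains $ar^{3/2}/3$ from its cubic term for the best $u$. Balancing gain and cost gives $\Psi$.

### 2.2 Matching the first moment

The effect we need has order $h^2$, and the second-moment ratio is $\exp(O(nh^{8/3}))$. The usual combination of Paley–Zygmund and concentration would lose a square root and give an error of order $h^{4/3}$. We avoid this loss with Chen's Gaussian convexity theorem [Che23], which [HLY26, Appendix A] uses to bound an inverse moment of the likelihood ratio.

### 2.3 Hiding the direction

The matrix $V$ is standard Gaussian. We can therefore use the covariates of a single-index instance to build $A$, and its labels as the signs of the field. The planted direction gives $a>0$, whereas independent labels give $a=0$. For Theorem 1.4, we instead choose a cubic polynomial profile for which $a$ encodes the clique number of a graph.

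## 3. Preliminaries

In Sections 3 and 4, the constants $c$, $C$ and those in $O(\cdot)$ are absolute. There, "with high probability" means with probability $1-O(n^{-1/2})$. We set $\varepsilon=(k/n)^{1/4}$, so that $n\varepsilon^2\ge\sqrt n$, and assume that $h$ and $\varepsilon$ are at most a small constant.

### 3.1 The spectral coupling

The pair $(A,V)$ can be generated efficiently from either member. Given $V$, we complete it to $G$ and draw $\Lambda$. Given $A$, we let $U$ be its eigenvector matrix with random column signs. We then set $G=UT$, where $T$ is the triangular Gram–Schmidt factor of a fresh Gaussian matrix.

The projection onto the column space of $V$ is $\Pi$, and $P=I-\Pi$.

**Lemma 3.1.** *One can couple $(A,V,y)$ with a GOE matrix $W$ independent of $(V,y)$ so that $\|A-2\Pi-PWP\|_{\rm op}\le C\varepsilon$ with high probability.*

*Proof.* Draw $(V,y)$ and an independent $W$, and let $\Lambda_1\ge\dots\ge\Lambda_n$ be the eigenvalues of $W$. Form the first $k$ columns of $U$ by orthonormalizing $V$. For the others, take the eigenvectors of the compression of $W$ to $\ker\Pi$, with random signs, ordered by their eigenvalues $\Lambda'_1\ge\dots\ge\Lambda'_{n-k}$.

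Conjugating $W$ by an orthogonal map that fixes the columns of $V$ preserves its law and its eigenvalues. Hence, given $(V,y,\Lambda)$, the last $n-k$ columns of $U$ form a uniform orthonormal basis of $\ker\Pi$. So $(U\Lambda U^\top,V,y)$ has the law in Definition 1.5.

Both $A=U\Lambda U^\top$ and $2\Pi+PWP$ are diagonal in the basis $U$. Interlacing gives $\Lambda_{j+k}\le\Lambda'_j\le\Lambda_j$, so their distance is at most
$$
\max_{j\le k}|\Lambda_j-2|+\max_{j\le n-k}(\Lambda_j-\Lambda_{j+k}).
$$
By eigenvalue rigidity [EYY12], with probability $1-O(1/n)$ every $\Lambda_j$ is within $n^{-1/2}$ of its semicircle quantile. A subinterval of $[-2,2]$ with semicircle mass $k/n$ has length $O((k/n)^{2/3})$. The lemma follows. ∎

### 3.2 Gaussian estimates

**Lemma 3.2.** *Let $L=\sum_jp_j\exp(H_j-\frac12\mathbb EH_j^2)$, where $p$ is a finite probability vector and the $H_j$ are centered, jointly Gaussian, and of variance at most $n/2$. With probability at least $1-e^{-n\varepsilon^2}$,*
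$$
\log L\ge-\tfrac12\log\mathbb EL^2-n\varepsilon .
$$

*Proof.* The variable $\log L$ is a convex, $\sqrt{n/2}$-Lipschitz function of a standard Gaussian vector. For such a function, [Che23, Theorem 1] states that $\Theta(\theta)=\theta^{-1}\log\mathbb EL^\theta$, with $\Theta(0)=\mathbb E\log L$, is convex on $\mathbb R$. Since $\Theta(1)=0$, we get $\Theta(0)\ge-\Theta(2)$. Gaussian concentration finishes the proof. ∎

Define $\phi_0(\ell)=\mathbb E\log\cosh(\ell g)$.

**Lemma 3.3.** *If $0\le\rho<1$ and $\ell=\rho/(1-\rho^2)$, then $\phi_0(\ell)-\ell\rho\le\frac12\log(1-\rho^2)$.*

*Proof.* Let $p=\phi_0'(\ell)=\mathbb E[g\tanh(\ell g)]\in[0,1)$. Integration by parts and Cauchy–Schwarz give
$$
p=\ell\big(1-\mathbb E\tanh^2(\ell g)\big)\le\ell(1-p^2),
$$
so $p\le\rho$. As a function of $\rho$, the left side of the claim minus the right side vanishes at $0$ and has derivative $(p-\rho)\,d\ell/d\rho\le0$. ∎

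### 3.3 Empirical averages

Set $\widetilde V=\sqrt n\,V(V^\top V)^{-1/2}$. For $\lambda\in\mathbb R^k$, define
$$
\phi(\lambda)=\mathbb E\log\cosh(\langle\lambda,v\rangle+\xi),\qquad
\phi_n(\lambda)=\frac1n\sum_i\log\cosh(\langle\lambda,v_i\rangle+y_i).
$$

**Lemma 3.4.** *Fix $\lambda_0\in\mathbb R^k$ and let $M_i=\tanh(\langle\lambda_0,v_i\rangle+y_i)$. With high probability, each of*
$$
\frac{\|V-\widetilde V\|_{\rm op}}{\sqrt n},\quad
\sup_{|\lambda|\le50}|\phi_n(\lambda)-\phi(\lambda)|,\quad
\Big|\frac1n\sum_iM_iv_i-\mathbb E[M_1v_1]\Big|,\quad
\Big|\frac1n\sum_iM_i^2-\mathbb EM_1^2\Big|
$$
*is at most $C\varepsilon$.*

The proof is a net argument, given in Appendix A.

## 4. The response formula

In this section, we prove Theorem 1.6. Set $x(\sigma)=\widetilde V^\top\sigma/n$. Since $\widetilde V\widetilde V^\top=n\Pi$, we have $|x(\sigma)|^2=|\Pi\sigma|^2/n\le1$. Given $(V,y)$, the process $H(\sigma)=\frac\beta2\langle P\sigma,WP\sigma\rangle$ is centered Gaussian, with
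$$
\mathbb E_W[H(\sigma)H(\sigma')]=\frac{\beta^2n}2\big(R-\langle x(\sigma),x(\sigma')\rangle\big)^2,\qquad R=\frac{\langle\sigma,\sigma'\rangle}n. \tag{2}
$$
Let $w(\sigma)=\exp(H(\sigma)-\frac12\mathbb E_WH(\sigma)^2)$. By Lemma 3.1, (1) and (2), with high probability
$$
F_A(y)=f_\beta+\frac1n\log\widehat Z+O(\varepsilon),\qquad
\widehat Z=2^{-n}\sum_\sigma w(\sigma)\,e^{n\mathcal E(|x(\sigma)|^2)+\langle y,\sigma\rangle}. \tag{3}
$$
In the next two proofs we condition on $(V,y)$ satisfying Lemma 3.4.

### 4.1 The upper bound

**Lemma 4.1.** *With high probability,*
$$
\tfrac1n\log\widehat Z\le\tfrac12\mathbb E\xi^2+\Psi(a,\tau)+C(h^{8/3}+\tau^4+\varepsilon).
$$

*Proof.* Take an $\varepsilon$-net of the unit ball of $\mathbb R^k$ of size at most $(3/\varepsilon)^k\le e^{Cn\varepsilon}$. For a net point $x$, set
$$
\rho=\min(|x|,0.99),\qquad \ell=\frac{\rho}{1-\rho^2}\le50,
$$
and let $\lambda$ be the vector of length $\ell$ in the direction of $x$. If $|x(\sigma)-x|\le\varepsilon$, then $\langle V\lambda,\sigma\rangle\ge n(\ell\rho-C\varepsilon)$. Therefore
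$$
2^{-n}\sum_{|x(\sigma)-x|\le\varepsilon}e^{\langle y,\sigma\rangle}\le e^{n(\phi_n(\lambda)-\ell\rho+C\varepsilon)}.
$$
Since $\mathbb E_Ww(\sigma)=1$, Markov's inequality gives, with probability at least $1-e^{-n\varepsilon}$,
$$
\tfrac1n\log\widehat Z\le\max_x\big\{\mathcal E(|x|^2)+\phi(\lambda)-\ell\rho\big\}+C\varepsilon. \tag{4}
$$

We have $(\log\cosh)''\le1$ and $|\tanh z-z+z^3/3|\le C|z|^5$. Together with $\mathbb E[\xi v]=0$, these imply
$$
\phi(\lambda)\le\phi_0(\ell)+\mathbb E[\xi\tanh\langle\lambda,v\rangle]+\tfrac12\mathbb E\xi^2
\le\phi_0(\ell)+\tfrac a3\ell^3+Ch\ell^5+\tfrac12\mathbb E\xi^2 .
$$
Using $\ell=\rho+O(\rho^3)$, $a\le4h$ and Lemma 3.3, we obtain
$$
\phi(\lambda)-\ell\rho\le\tfrac12\mathbb E\xi^2+\tfrac12\log(1-\rho^2)+\tfrac a3\rho^3+Ch\rho^5 .
$$

If $|x|>0.99$, then $\mathcal E(|x|^2)\le3/4$ and $\frac12\log(1-\rho^2)<-1.9$. For small $h$, the bracket in (4) is then at most $\frac12\mathbb E\xi^2$, which suffices because $\Psi\ge0$.

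Otherwise set $r=|x|^2=\rho^2$. By (1) and the series for the logarithm,
$$
\mathcal E(r)+\tfrac12\log(1-r)\le-\frac{(r+\tau)^3-\tau^3}6+\frac{\tau^2r^2}4-\frac{r^4}8 .
$$
It remains to note that $\tau^2r^2/4-r^4/16\le\tau^4/4$ and $Chr^{5/2}-r^4/16\le C'h^{8/3}$. ∎

### 4.2 The lower bound

**Lemma 4.2.** *Fix $\lambda$ with $|\lambda|\le1$. Let $M=\tanh(\langle\lambda,v\rangle+\xi)$, $\bar x=\mathbb E[Mv]$ and $\Delta=\mathbb EM^2-|\bar x|^2\in[0,1]$. With high probability,*
$$
\tfrac1n\log\widehat Z\ge\phi(\lambda)-\langle\lambda,\bar x\rangle+\mathcal E(|\bar x|^2)-C(\Delta^{4/3}+\varepsilon).
$$

*Proof.* Take $\lambda_0=\lambda$ in Lemma 3.4. The product measure with means $M_i$ is
$$
\pi(\sigma)=2^{-n}\exp\big(\langle V\lambda+y,\sigma\rangle-n\phi_n(\lambda)\big).
$$
We have $\mathbb E_\pi x(\sigma)=\bar x+O(\varepsilon)$ and $\mathbb E_\pi|x(\sigma)-\mathbb E_\pi x|^2\le k/n=\varepsilon^4$. Thus the set $S=\{\sigma:|x(\sigma)-\mathbb E_\pi x|\le\varepsilon\}$ has $\pi(S)\ge1/2$. Restricting the sum in (3) to $S$ gives
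$$
\tfrac1n\log\widehat Z\ge\phi(\lambda)-\langle\lambda,\bar x\rangle+\mathcal E(|\bar x|^2)+\tfrac1n\log L-C\varepsilon,
\qquad L=\sum_\sigma\pi(\sigma\mid S)\,w(\sigma).
$$

Let $q=\frac1n\sum_iM_i^2=\mathbb E_{\pi\otimes\pi}R$. On $S\times S$, we have $\langle x(\sigma),x(\sigma')\rangle=q-\Delta+O(\varepsilon)$. By (2) and $\beta\le1$,
$$
\mathbb E_WL^2\le4e^{Cn\varepsilon}\,\mathbb E_{\pi\otimes\pi}\exp\Big(\frac n2(|R-q|+\Delta)^2\Big).
$$

The overlap $R$ is an average of independent signs. By the relative-entropy form of Hoeffding's inequality, each of its $n+1$ values $q+z$ has probability at most $e^{-nI(z)}$, where
$$
I(z)=\int_0^z\frac{z-s}{1-(q+s)^2}\,ds\ge\int_0^z(z-s)\big(1+(q+s)^2\big)\,ds
=\frac{z^2}2+\frac{z^2}2\Big(q+\frac z3\Big)^2+\frac{z^4}{36}.
$$
In particular $I(z)\ge z^2/2+z^4/36$, which is Kullback's refinement of Pinsker's inequality. Hence
$$
\tfrac1n\log\mathbb E_WL^2\le C\varepsilon+\frac{\Delta^2}2+\max_{z\ge0}\Big(z\Delta-\frac{z^4}{36}\Big)\le C(\varepsilon+\Delta^{4/3}).
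$$
Lemma 3.2 completes the proof. ∎

*Proof of Theorem 1.6.* By (3) and Lemma 4.1, only the lower bound remains. Set $\kappa=h^{1/3}$, and let $r=\ell^2$, with $\ell\ge0$, attain the maximum defining $\Psi(a,\tau)$. Since $\Psi\ge0$, we have $\ell^3\le2a\le8h$, so $\ell\le2\kappa$. Choose a unit vector $u$ such that $g=\langle u,v\rangle$ satisfies $\mathbb E[\xi g^3]=-a$. We apply Lemma 4.2 with $\lambda=\ell u$.

*Step 1: expand in the field.* For all real $z$,
$$
|\tanh(z+\xi)-\tanh z-\xi|\le|\xi|(|z|+|\xi|)^2,
$$
$$
|\log\cosh(z+\xi)-\log\cosh z-\xi\tanh z-\xi^2/2|\le\xi^2(|z|+|\xi|)^2 .
$$
We take $z=\ell g$ and use Hölder's inequality, $\|\xi\|_{L^4}\le\kappa^3$ and $\mathbb E[\xi v]=0$. Writing $\rho=\phi_0'(\ell)$, we obtain
$$
\bar x=\rho u+O(\kappa^5),\qquad
\phi(\lambda)=\phi_0(\ell)+\tfrac a3\ell^3+\tfrac12\mathbb E\xi^2+O(\kappa^8). \tag{5}
$$
The vector estimate is proved by testing against unit vectors, so its constant does not depend on $k$.

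The quantity $\Delta$ is the squared $L^2$ distance from $M$ to the linear functions of $v$. Hence $\Delta\le\mathbb E(M-\ell g)^2=O(\kappa^6)$ and $\Delta^{4/3}=O(\kappa^8)$.

*Step 2: replace $\bar x$ by $\rho u$.* The gradient of $x\mapsto\mathcal E(|x|^2)-\langle\lambda,x\rangle$ is $(1-\tau^2)x+\beta^2|x|^2x-\lambda$. On the segment from $\bar x$ to $\rho u$ we have $x=\lambda+O(\kappa^3)$, so this gradient is $O(\kappa^3+\tau^2\kappa)$. The replacement therefore costs $O(\kappa^8+\tau^2\kappa^6)=O(\kappa^8+\tau^4)$.

*Step 3: expand in $\ell$.* Taylor's theorem gives
$$
\phi_0(\ell)=\frac{\ell^2}2-\frac{\ell^4}4+\frac{\ell^6}3+O(\ell^8),\qquad
\rho=\ell-\ell^3+2\ell^5+O(\ell^7).
$$
Using $\tau^2\ell^4+\tau\ell^6=O(\ell^8+\tau^4)$, we find
$$
\phi_0(\ell)-\ell\rho=-\frac{\ell^2}2+\frac{3\ell^4}4-\frac{5\ell^6}3+O(\ell^8),
$$
$$
\mathcal E(\rho^2)=\frac{\ell^2}2-\frac{3\ell^4}4+\frac{3\ell^6}2-\frac{\tau^2\ell^2}2-\frac{\tau\ell^4}2+O(\ell^8+\tau^4).
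$$
The main terms sum to $-((\ell^2+\tau)^3-\tau^3)/6$. Combined with (5), the bound in Lemma 4.2 becomes $\frac12\mathbb E\xi^2+\Psi(a,\tau)-O(\kappa^8+\tau^4+\varepsilon)$. ∎

### 4.3 From the free energy to means and samples

Define the *response* of a profile by
$$
\chi=\mathbb E\xi^2+a^2/3 .
$$

**Corollary 4.3.** *Suppose that $h^{2/3}+\tau h^{-2/3}+\varepsilon h^{-2}\le\eta\le c$. For each deterministic $\theta\in[1/2,4]$, with high probability*
$$
F_A(\theta y)=f_\beta+\theta^2\chi/2+O(\eta h^2). \tag{6}
$$
*Moreover, with high probability, $|y|\le2h\sqrt n$,*
$$
\Big|\frac{\langle y,m(A,y)\rangle}n-\chi\Big|\le C\sqrt\eta\,h^2,
\qquad
\mu_{A,y}\Big\{\Big|\frac{\langle y,\sigma\rangle}n-\chi\Big|>C\sqrt\eta\,h^2\Big\}\le2e^{-\sqrt n}.
$$

*Proof.* We have $\Psi(a,\tau)\le\Psi(a,0)=a^2/6$. Taking $r=a^{2/3}$ and using $\tau\le h^{2/3}$ gives $\Psi(a,\tau)\ge a^2/6-C\tau h^{4/3}$. Thus Theorem 1.6, applied to the profile $(v,\theta\xi)$, proves (6). The bound on $|y|$ is Chebyshev's inequality.

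Applying (6) at $\theta=1$ and $\theta=1\pm\sqrt\eta$ yields
$$
\frac1n\log\mathbb E_{\mu_{A,y}}\exp\big(\pm\sqrt\eta\,(\langle y,\sigma\rangle-n\chi)\big)=O(\eta h^2). \tag{7}
$$
Jensen's inequality gives the bound on the mean. Markov's inequality and $n\eta h^2\ge n\varepsilon\ge\sqrt n$ give the bound on a sample. ∎

## 5. Counterfeit observations

In this section, we prove Theorem 1.1.

### 5.1 Planted signs

Fix a cubic link $\psi$ and let $b=|\mathbb E[g^3\psi(g)]|$. Draw a uniform unit vector $u\in\mathbb R^k$ independently of $(A,V)$. The *planted signs* $s_i\in\{\pm1\}$ are conditionally independent with means $\psi(\langle u,v_i\rangle)$.

Condition on $u$, and decompose $v_i$ along $u$ and its orthogonal complement. Since $\psi$ is odd and orthogonal to $g$, we get
$$
\mathbb E[s_iv_i]=0,\qquad \mathbb E[s_i\langle u',v_i\rangle^3]=\langle u,u'\rangle^3\,\mathbb E[g^3\psi(g)]\quad(|u'|=1). \tag{8}
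$$

The next lemma is a version of the standard low-degree calculation (compare [DPLB24]) in which only the degree in the labels is restricted. We write $s_I=\prod_{i\in I}s_i$.

**Lemma 5.1.** *If $D=k^3/(900n^2)\ge1$, then*
$$
\mathbb E\sum_{1\le|I|\le D}\mathbb E[s_I\mid A]^2\le\frac2{\sqrt D}.
$$

*Proof.* The Hermite coefficients of $\psi$ of orders $0,1,2$ vanish, and $\|\psi\|_{L^2}\le1$. Hence, for unit vectors $u,u'$,
$$
|\mathbb E_v[\psi(\langle u,v\rangle)\psi(\langle u',v\rangle)]|\le|\langle u,u'\rangle|^3 .
$$
We have $\mathbb E[s_I\mid A,V]=\mathbb E_u\prod_{i\in I}\psi(\langle u,v_i\rangle)$. For $|I|=d$, Jensen's inequality and the independence of the rows give
$$
\mathbb E\big[\mathbb E[s_I\mid A]^2\big]\le\mathbb E_{u,u'}|\langle u,u'\rangle|^{3d}\le k^{-3d/2}\,\mathbb E|g|^{3d}\le(3d/k)^{3d/2}.
$$
Since $\binom nd\le(en/d)^d$ and $3^{3/2}e<15$, the sum is at most
$$
\sum_{1\le d\le D}\Big(\frac d{4D}\Big)^{d/2}\le\sum_{d\ge1}2^{-d}\sqrt{d/D}\le\frac2{\sqrt D}. \qquad ∎
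$$

### 5.2 Adding the localization drift

The field $Y_t$ also contains the term $tX$. We control its effect with the following bound.

**Lemma 5.2.** *Fix $0\le\beta<1$ and $\theta\in\mathbb R$, and let $X\sim\mu_{A,0}$. With probability $1-o(1)$,*
$$
F_A(\theta X)\le f_\beta+\theta^2/(2\tau)+o(1).
$$

*Proof.* Let $R$ be an average of $n$ independent fair signs, so that $\mathbb P(R=z)\le e^{-nz^2/2}$. Averaging first over $X$ and then over $A$ gives
$$
\mathbb E[Z_A(0)Z_A(\theta X)]=e^{2nf_\beta}\,\mathbb Ee^{n(\beta^2R^2/2+\theta R)}
\le(n+1)\exp\Big(2nf_\beta+\frac{n\theta^2}{2(1-\beta^2)}\Big).
$$
We conclude by Markov's inequality, $1-\beta^2\ge\tau$, and the convergence $F_A(0)\to f_\beta$ in probability [ALR87]. ∎

*Proof of Theorem 1.1.* Take $\psi(z)=\operatorname{sgn}(z)\operatorname{sgn}(z^2-2\log2)$. Direct integration shows that $\psi$ is a cubic link with $b=2\log2\cdot\sqrt{2/\pi}$.

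Let $k=\lfloor(t/K)^4n\rfloor$. Given $A$, independently draw planted signs $s$, standard Gaussians $g_1,\dots,g_n$, and $X\sim\mu_{A,0}$. Set
$$
y_i=\sqrt t\,s_i|g_i|,\qquad \widetilde Y=tX+y .
$$
Replacing $s$ by independent fair signs gives exactly the law of $Y_t$. Efficient sampling follows from Section 3.1 and [HLY26, Theorem 1.2], which samples $X$ in polynomial time with inverse-polynomial total-variation error for typical $A$.

*Part (i).* Here $D=\Theta(n)$, and we choose $c$ so that $cn+1\le D$ for large $n$. By Lemma 5.1, with probability $1-o(1)$ over $A$,
$$
\sum_{1\le|I|\le D}\mathbb E[s_I\mid A]^2\le n^{-1/4}.
$$
Let $f$ have degree at most $D$. Averaging $f(tX+y)$ over $X$ and the $g_i$ gives a polynomial $\bar f(s)=\sum_{|I|\le D}\bar f_Is_I$. By the law of total variance under fair signs, $\sum_{I\ne\varnothing}\bar f_I^2\le\operatorname{Var}f(Y_t)$. The difference of expectations in (i) equals $\sum_{I\neq\varnothing}\bar f_I\,\mathbb E[s_I\mid A]$. Cauchy–Schwarz proves (i) for all degrees up to $D$.

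*Part (ii).* Given $u$, the vector $y$ is a spectral field with a profile of size $h=2\sqrt t$. Fair signs give $a=0$ and $\chi=t$. By (8), planted signs give
$$
a=\frac{4\log2}\pi\sqrt t,\qquad \chi>1.259\,t .
$$
In both cases, Corollary 4.3 applies with $\eta=CK^{-1/3}$.

Set $\zeta=\sqrt{t/\tau}\le K^{-1/2}$. For fixed $\theta\in[1/2,2]$, write
$$
\theta(y\pm tX)=(1-\zeta)\,\theta y+\frac\zeta2\,(2\theta y)+\frac\zeta2\,\big(\pm2\theta\sqrt{t\tau}\,X\big).
$$
By (6) and Lemma 5.2, with probability $1-o(1)$, the last two fields have free energy at most $f_\beta+Ct$, while $F_A(\theta y)\ge f_\beta-Ct$. Convexity of $F_A$ gives
$$
F_A(\theta(y\pm tX))\le F_A(\theta y)+C\zeta t .
$$
The average of the left side over the two signs is at least $F_A(\theta y)$, so a matching lower bound also holds. Thus, for $Y=tX+y$,
$$
F_A(\theta Y)=f_\beta+\theta^2\chi/2+O(\eta t). \tag{9}
$$
Taking $\theta=1$ and $K$ large proves (ii) under the joint law. Markov's inequality gives the statement conditional on $A$.

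*Part (iii).* By (9), the bound (7) holds for $\widetilde Y$. For large $K$, it follows that $\langle\widetilde Y,m(A,\widetilde Y)\rangle\ge1.25\,tn$ with probability $1-o(1)$. This inner product is always nonnegative, since $F_A$ is even and convex. Hence, conditionally on a typical $A$,
$$
\mathbb E\langle\widetilde Y,m(A,\widetilde Y)\rangle\ge(1.25-o(1))\,tn,\qquad
\mathbb E\langle Y_t,m(A,Y_t)\rangle=\mathbb E\langle Y_t,X\rangle=tn .
$$
Both fields satisfy $(\mathbb E|Y|^4)^{1/4}\le1.01\sqrt{tn}$.

Suppose that $\widehat m$ has the stated accuracy under both laws, and let $f(Y)=\langle Y,\widehat m(Y)\rangle/n$. Cauchy–Schwarz gives
$$
\mathbb Ef(Y_t)\le1.101\,t,\qquad \mathbb Ef(\widetilde Y)\ge(1.149-o(1))\,t,\qquad \mathbb Ef(Y_t)^2=O(1).
$$
Since $f$ has degree at most $D$, this contradicts part (i). ∎

## 6. Hardness of sampling and counting

Both reductions use one consequence of Corollary 4.3. Suppose that an algorithm has accuracy $\alpha$ at a pair $(A,y)$ satisfying its conclusions. We turn a counting output $\widehat F$ into the estimate $\widehat\chi=2(\widehat F-f_\beta)$, and a vector output $\widehat\sigma$ into $\widehat\chi=\langle y,\widehat\sigma\rangle/n$. With probability at least $2/3-o(1)$,
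$$
|\widehat\chi-\chi|\le C\sqrt\eta\,h^2+2\alpha^2+2h\alpha. \tag{10}
$$
The median of $n$ independent runs satisfies (10) with probability $1-o(1)$.

Algorithms read their real inputs to polynomially many bits. The reductions use only Gaussian sampling, polynomial evaluation and standard linear algebra, which can be carried out to this precision in polynomial time.

### 6.1 Fixed temperature

*Proof of Theorem 1.3.* Let $\psi$ be the link in Assumption 1.2, and take $k=\lfloor(h^2/K)^4n\rfloor$. Given samples $(v_i,s_i)$, generate $A$ from $V$ as in Section 3.1, and set $y=hs$.

Under either hypothesis $V$ is standard Gaussian, so $A$ is exactly GOE. An algorithm solving $\mathsf{SK}(\beta,h,h/K)$ is therefore accurate at $(A,y)$ with probability $1-o(1)$.

Given $u$, the vector $y$ is a spectral field with a profile of size $h$, and Corollary 4.3 applies with $\eta=3K^{-2/3}$. Independent labels give $\chi=h^2$. By (8), planted labels give $\chi=(1+b^2/3)h^2$. The error in (10) is $O(K^{-1/3}h^2)$, which is less than $b^2h^2/6$ for large $K$. Thresholding $\widehat\chi$ then contradicts Assumption 1.2. ∎

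### 6.2 Temperatures approaching criticality

We use Nesterov's encoding of the clique number by a cubic form [Nes03].

*Proof of Theorem 1.4.* Consider a graph with $N$ vertices, edge set $E$ and clique number $\omega$. Choose the least $n\ge3$ for which $k=\lfloor\delta_n^{-1/10}\rfloor\ge N^2$. For large $N$, both cases of the theorem give $\log^2n\le k\le n^{1/80}$.

Assign distinct coordinates of $\mathbb R^k$ to the vertices and to the edges, and define
$$
Q(v)=\sum_{\{i,j\}\in E}v^{(i)}v^{(j)}v^{(ij)} .
$$
The Motzkin–Straus theorem [MS65] states that the maximum of $\sum_{\{i,j\}\in E}p_ip_j$ over probability vectors $p$ is $\frac12(1-1/\omega)$. Optimizing the edge coordinates by Cauchy–Schwarz, and writing $z$ for the squared norm of the vertex coordinates, we obtain
$$
\max_{|u|=1}Q(u)^2=\frac12\Big(1-\frac1\omega\Big)\max_{0\le z\le1}z^2(1-z)=\frac2{27}\Big(1-\frac1\omega\Big).
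$$

Set $h=k^{-7}$, $\nu=h/(6\sqrt k)$ and $\xi=\nu Q(v)$. Since $Q$ is a multilinear cubic form,
$$
\mathbb E[\xi v]=0,\qquad \mathbb E\xi^2=\nu^2|E|,\qquad \mathbb E[\xi\langle u,v\rangle^3]=6\nu Q(u).
$$
Gaussian hypercontractivity gives $\|\xi\|_{L^q}\le(q-1)^{3/2}h/6$ for $q\ge2$. Taking $q=4$ shows that this is a profile of size $h$. Its response is
$$
\chi=\nu^2\Big(|E|+\frac89\Big(1-\frac1\omega\Big)\Big).
$$
Taking $q=\log n$ and a union bound shows that, with probability $1-o(1)$,
$$
\|y\|_\infty\le Ch(\log n)^{3/2}\le k^{-6}\le\sqrt{\delta_n}.
$$

We generate $(A,y)$ and run the algorithm. Since $\tau\le k^{-10}$, $\alpha=\delta_n\le k^{-10}$ and $\varepsilon\le k^{-79/4}$, we may take $\eta=3k^{-14/3}$. The error in (10) is then $O(k^{-7/3}h^2)$. Distinct clique numbers give values of $\chi$ that differ by at least
$$
\frac{8\nu^2}{9N^2}\ge\frac{h^2}{41k^2}.
$$
So we recover $\omega$ with probability $1-o(1)$ in time $n^{O(1)}$.

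In case (i), $n=N^{O(1)}$, and hence $\mathsf{NP}\subseteq\mathsf{BPP}$. In case (ii), the running time is $\exp(O(N^{20/21}))$. The standard reduction maps a 3-SAT formula with $M$ clauses to a clique instance with $3M$ vertices, so 3-SAT has a randomized $2^{o(M)}$-time algorithm. By the sparsification lemma [IPZ01], this refutes randomized ETH. ∎

## Appendix A. Concentration of empirical averages

*Proof of Lemma 3.4.* With probability at least $1-2e^{-\sqrt n/2}$, all singular values of $V$ lie within $\sqrt k+n^{1/4}\le2\varepsilon\sqrt n$ of $\sqrt n$. This proves the first bound.

The pairs $(v_i,y_i)$ are independent copies of $(v,\xi)$. For $|\lambda|\le50$, the variable
$$
\log\cosh(\langle\lambda,v\rangle+\xi)-\log\cosh\xi
$$
is bounded in absolute value by $|\langle\lambda,v\rangle|$, so its sub-Gaussian norm is $O(1)$. An $\varepsilon$-net of the ball of radius $50$ has at most $(101/\varepsilon)^k\le e^{Cn\varepsilon^2}$ points. By Hoeffding's inequality and a union bound, with probability at least $1-2e^{-n\varepsilon^2}$, the empirical mean of this variable is within $C'\varepsilon$ of its expectation at every net point.

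The remaining term $\log\cosh\xi$ has variance at most $h^2\le1$. Its empirical mean is within $\varepsilon$ of its expectation except with probability $1/(n\varepsilon^2)\le n^{-1/2}$. Finally, $\phi$ is $1$-Lipschitz and $\phi_n$ is $(\|V\|_{\rm op}/\sqrt n)$-Lipschitz. This extends the estimate from the net to the ball and proves the second bound.

For each unit vector $u$, the variable $M_i\langle u,v_i\rangle$ also has sub-Gaussian norm $O(1)$. A union bound over a $1/2$-net of the sphere, of size at most $5^k\le e^{2n\varepsilon^2}$, proves the third bound. The fourth is Hoeffding's inequality for $M_i^2\in[0,1]$. ∎
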